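\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\smax}{smax}
\def\phi{\varphi}
\def\epsilon{\varepsilon}

\title{A Cube-Root Damping Law for SAGA with\\ Unsafeguarded Barzilai--Borwein Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secant pairs in a SAGA table can be pooled into a Barzilai--Borwein (BB) ratio, called the mediant, which is divided by a damping factor $\alpha$ to give a step size. Existing guarantees for this step require a cap that is computed from smoothness constants and is already safe on its own. We ask whether the mediant can replace the cap. For convex sums of $n$ components on a compact set, we study the running minimum of the damped mediants. In Euclidean geometry, with one refresh per pass, the damping it needs is $\Theta(n^{1/3})$. If $\alpha\geq Cn^{1/3}$, it has an $O(1/K)$ rate from every initial step, and curvature enters the bound only through the observed mediants. If $\alpha\leq cn^{1/3}$, there is a smooth convex instance with polynomially bounded parameters on which it keeps a constant objective gap for $\exp(cn^{1/3})$ iterations. Damping $O(\sqrt n)$ suffices for every norm and strongly convex kernel in our setting. If function values are available, a one-sided mediant needs only constant damping in Euclidean geometry. The upper bounds come from an inequality for SAGA trajectories that involves no smoothness constant.
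\end{abstract}

\section{Introduction}
Let $\mathbf E$ be a finite-dimensional normed space. We consider the convex problem
\begin{equation}\label{problem}
 \min_{x\in\mathbf E}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
SAGA \cite{saga} stores the gradient of each $f_i$ at the point $\phi_i^k$ where it was last evaluated. Let $\mu_k$ be the mean of the stored gradients. At iteration $k$ the method draws an index $i_k$, forms
\[
 s_k:=x_k-\phi_{i_k}^k,\qquad y_k:=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\phi_{i_k}^k),\qquad g_k:=y_k+\mu_k,
\]
and replaces the stored point of $i_k$ by $x_k$. With a kernel $\psi$ and its Bregman divergence $D_\psi$, the next iterate is
\begin{equation}\label{update}
 x_{k+1}=\arg\min_x\Big\{\ip{g_k}{x}+h(x)+\frac1{\eta_k}D_\psi(x,x_k)\Big\}.
\end{equation}

The pair $(s_k,y_k)$ is a secant pair that costs no extra gradient. Summing over the last $m$ iterations gives the step-size candidate
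\begin{equation}\label{mediant}
 \frac1\alpha\,\frac{\xi_k}{\delta_k},\qquad
 \xi_k:=\sum_{t=k-m}^{k-1}\ip{y_t}{s_t},\qquad
 \delta_k:=\sum_{t=k-m}^{k-1}\|y_t\|_*^2 .
\end{equation}
Here $\xi_k/\delta_k$ is the mediant of $m$ BB ratios \cite{bb}, and $\alpha>0$ is the damping factor.

The Ada-BPSG method of Jin et al.\ \cite{jin} clips a buffered form of \eqref{mediant} at a cap determined by the smoothness constants. Its convex analysis holds for every nondecreasing predictable step sequence in the clipping interval, so neither the mediant nor $\alpha$ affects the guarantee. Yet the gains reported there on Poisson problems come from exceeding the cap. It is therefore natural to ask what the mediant guarantees without one.

\subsection{Related work and positioning}
The candidate \eqref{mediant} is due to Xie et al.\ \cite{xie}. They use $\alpha=2$ and $m=n$ in experiments, while their theorem assumes $\eta_k\leq1/(9L)$ for a smoothness constant $L$. For SVRG, Tan et al.\ \cite{tan} divide a BB ratio of full gradients by the inner-loop length. Their guarantees, like those of \cite{tunefree}, need parameters that depend on the condition number. Dragomir, Even and Hendrikx \cite[Section 4.2]{deh} give a condition on the trajectory under which a Bregman SAGA step is safe, and note that checking it requires the minimizer.

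With exact gradients, observed curvature suffices to choose a step \cite{mm,lilan}. Stochastic versions of these rules appear in \cite{mm,aujol,jilan}; they do not use a gradient table. AdaGrad-type variance-reduced methods \cite{adasvrg,adalvr,adavrag} adapt to unknown smoothness on bounded domains by accumulating squared norms, without estimating curvature from secants. We know of no earlier guarantee for a table-secant step that lacks a smoothness-dependent restriction, and of no lower bound on its damping. Table \ref{tab} lists the closest results.

\begin{table}[h]
\centering\small
\caption{Mediant steps for SAGA on convex problems, in Euclidean geometry. Every row has an $O(1/K)$ rate. The lower bound in the third row is for windows of length $m\geq n$.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Oracle & Cap in the analysis & Damping $\alpha$\\
\midrule
SAGA-BB \cite{xie} & gradients & from smoothness & constant\\
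Ada-BPSG \cite{jin} & gradients & from smoothness & plays no role\\
Algorithm \ref{alg}, BB option & gradients & none & $\Theta(n^{1/3})$, sharp\\
Algorithm \ref{alg}, one-sided option & gradients, values & none & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\emph{By how much must the mediant be damped before it certifies that a SAGA step is safe?}

\subsection{Contributions}
\begin{itemize}
\item \textbf{A secant inequality without smoothness.}\par
For Euclidean SAGA with monotone steps on convex components, the expectation of $\sum\ip{y_k}{s_k}$ is at most $O(n^{1/3})$ times that of $\sum\eta_k\|y_k\|^2$, apart from boundary terms (Theorem \ref{thm:secant}). The same order holds in any norm for kernels of bounded asymmetry. The factor $O(\sqrt n)$ needs no symmetry.
\item \textbf{Convergence without a cap.}\par
With damping of these orders, the running minimum of \eqref{mediant} converges from every initial step. Its rate depends on the curvature that was observed (Theorem \ref{thm:rate}). Function values remove the factor $n^{1/3}$.
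\item \textbf{A matching lower bound.}\par
We construct a smooth convex problem on which SAGA stalls for $\exp(cn^{1/3})$ iterations, while the mediant of every pass exceeds the step by a factor of order $n^{1/3}$ (Theorem \ref{thm:lower}). In particular, no fixed $\alpha$ gives a polynomial guarantee for all $n$.
\end{itemize}

\section{Algorithm}
\subsection{Why the mediant needs damping}
For differentiable $g$, write $D_g(x,v):=g(x)-g(v)-\ip{\nabla g(v)}{x-v}$. A secant product is the sum of two nonnegative linearization errors:
\begin{equation}\label{split}
 \ip{y_k}{s_k}=P_k+Q_k,\qquad
 P_k:=D_{f_{i_k}}(x_k,\phi_{i_k}^k),\qquad Q_k:=D_{f_{i_k}}(\phi_{i_k}^k,x_k).
\end{equation}
We call $P_k$ the forward error and $Q_k$ the backward error. They agree for quadratics.

In general a secant product cannot be bounded by the objective gaps at its endpoints. For $\frac12\max\{x,0\}^2$, the points $-1$ and $t>0$ have gaps $0$ and $t^2/2$. Their secant product is $t(1+t)$, and their BB ratio $1+1/t$ is unbounded as $t\to0$. The damping must absorb such pairs as often as SAGA can produce them.

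\subsection{Main method}
Algorithm \ref{alg} is single-sample Ada-BPSG with the clipping and the denominator buffer removed, and with the running maximum replaced by a running minimum. The last change lets the method recover from a step that is too long.

\begin{algorithm}[h]
\caption{Bregman SAGA with an uncapped mediant}\label{alg}
\small
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\operatorname{dom}h$, any $\eta_0>0$, window length $m\geq1$, damping $\alpha>0$
\State Set $\phi_i^0=x_0$ for all $i$, and $\mu_0=\nabla f(x_0)$
\For{$k=0,1,\dots$}
 \State If $k>0$, set $\eta_k=\eta_{k-1}$
 \If{$k$ is a positive multiple of $m$ and $\delta_k>0$}
  \State BB option: $\eta_k=\min\{\eta_{k-1},\ \xi_k/(\alpha\delta_k)\}$
  \State One-sided option: $\eta_k=\min\{\eta_{k-1},\ \sum_{t=k-m}^{k-1}P_t/(\alpha\delta_k)\}$
 \EndIf
 \State Draw $i_k$ and compute $x_{k+1}$ by \eqref{update}
 \State Set $\phi_{i_k}^{k+1}=x_k$, keep the other entries, and set $\mu_{k+1}=\mu_k+y_k/n$
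\EndFor
\end{algorithmic}
\end{algorithm}

The one-sided option uses component function values. It is a table version of the curvature estimate of Li and Lan \cite{lilan}. Both options give positive steps. Indeed, if $P_t=0$, the stored linearization supports $f_{i_t}$ at $x_t$, so $y_t=0$.

\section{Convergence Analysis}
We first bound the secant products for arbitrary monotone steps, then deduce the rate, and finally state the lower bound. Proofs are in Appendix \ref{app}. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Preliminaries and assumptions}
Let $\mathcal F_k:=\sigma(i_0,\dots,i_{k-1})$, and let $\E_k$ be conditional expectation given $\mathcal F_k$. Thus $\E_kg_k=\nabla f(x_k)$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[nosep]
\item The function $h$ is proper, closed and convex, and $X:=\operatorname{dom}h$ is compact.
\item The kernel $\psi:\mathbf E\to\mathbb R$ is continuously differentiable and $1$-strongly convex.
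\item Each $f_i$ is convex and differentiable on an open convex set containing $X$.
\item The indices $i_k$ are independent and uniform on $[n]:=\{1,\dots,n\}$, and $\phi_i^0=x_0\in X$.
\end{enumerate}
\end{assumption}

Let $x^*$ minimize $F$. Put $\Phi(x):=F(x)-F(x^*)$, $\Phi_k:=\Phi(x_k)$ and $\bar x_K:=K^{-1}\sum_{k<K}x_k$. With maxima over $x,v\in X$ and $i\in[n]$, define
\[
 \Omega:=\max D_\psi(x,v),\qquad \Delta:=\max\|x-v\|\leq\sqrt{2\Omega},\qquad
 G:=\max\|\nabla f_i(x)-\nabla f_i(v)\|_* .
\]
Let $\chi\in[1,\infty]$ be the least constant with $D_\psi(x,v)\leq\chi D_\psi(v,x)$ on $X$. This is the reciprocal of the symmetry coefficient of \cite{bbt}, and $\chi=1$ for the Euclidean kernel. Finally, set
\[
 \kappa_n:=\min\{n^{1/3}+\chi,\ \sqrt n\}.
\]

\subsection{Secant bounds}
For a horizon $K\geq1$, define
\[
 V:=\E\sum_{k<K}\eta_k\|y_k\|_*^2,\qquad \Xi:=\E\sum_{k<K}\ip{y_k}{s_k},
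\]
\[
 R:=n\Phi_0+n\eta_0G^2+\Omega\,\E\max\{\eta_0^{-1},\eta_K^{-1}\}.
\]

\begin{theorem}[Secant inequality]\label{thm:secant}
Under Assumption \ref{ass}, run \eqref{update} with positive $\mathcal F_k$-measurable steps $\eta_k$ that are either always nonincreasing or always nondecreasing. Then
\begin{align}
 \E\sum_{k<K}\Phi_k&\leq15V+6R,\label{sa}\\
 \E\sum_{k<K}P_k&\leq C\chi\,(V+R)+nG\Delta\qquad\text{if }\chi<\infty,\label{sb}\\
 \Xi&\leq C\kappa_n(V+R)+nG\Delta.\label{sc}
\end{align}
\end{theorem}

Cauchy--Schwarz and a bound on the distances to the stored points give the factor $\sqrt n$. The improvement treats the two terms of \eqref{split} separately. The forward errors satisfy an exact identity in expectation. For the backward errors, we replace each stored point by one of $N$ past iterates shared by all components. Each shared iterate costs $O(V+R)$, and the replacement costs $O(\sqrt{n/N})(V+R)$. These costs balance at $N\approx n^{1/3}$.

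\subsection{Convex analysis}
Algorithm \ref{alg} enforces $V\leq\Xi/\alpha$ up to a bounded overshoot. Once $\alpha$ is large enough, this and \eqref{sc} bound $V$.

\begin{theorem}[Sufficient damping]\label{thm:rate}
There is an absolute constant $C_0$ with the following property. Under Assumption \ref{ass}, run Algorithm \ref{alg} with the BB option and $\alpha\geq C_0\kappa_n$, or with the one-sided option and $\alpha\geq C_0\chi$. For all $\eta_0>0$ and $m,K\geq1$,
\begin{equation}\label{rate}
 \E\Phi(\bar x_K)\leq\frac1K\sum_{k<K}\E\Phi_k
 \leq\frac CK\Big[\Omega\,\E\frac1{\eta_K}+n\Phi_0+(m+n)\eta_0G^2+\frac{nG\Delta}{\alpha}\Big].
\end{equation}
If, in addition, $\|\nabla f_i(x)-\nabla f_i(v)\|_*^2\leq2MD_{f_i}(x,v)$ on $X$ for all $i$, then
$\eta_K^{-1}\leq\max\{\eta_0^{-1},2\alpha M\}$, and $F(x_k)\to F(x^*)$ almost surely and in mean.
\end{theorem}

The additional hypothesis is the self-bounding condition of \cite{jin}. It holds for convex functions with an $M$-Lipschitz gradient on $\mathbf E$. The algorithm does not use $M$.

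\begin{remark}[Reading the guarantee]
For the BB option, $1/\eta_K$ is the larger of $1/\eta_0$ and $\alpha$ times the largest observed $\delta_k/\xi_k$. This is the only curvature in \eqref{rate}. For quadratic components $P_k=\frac12\ip{y_k}{s_k}$, so $\alpha\geq2C_0\chi$ suffices for the BB option as well. Theorem \ref{thm:secant} also covers the nondecreasing steps of single-sample Ada-BPSG with any cap. If such a run satisfies $\Xi\geq C_0\kappa_nV$, then \eqref{sa} and \eqref{sc} give $\E\Phi(\bar x_K)\leq C(R+nG\Delta/\kappa_n)/K$.
\end{remark}

\subsection{Lower bound}
\begin{theorem}[Necessary damping]\label{thm:lower}
For every sufficiently large $n$ there is an instance of \eqref{problem} in Euclidean $\mathbb R^{n^2+2n}$, with $\psi=\frac12\|\cdot\|^2$ and $h$ the indicator of a box, that has the following properties. The $f_i$ are convex with $O(n^5)$-Lipschitz gradients, and $\Omega\leq n$, $G^2\leq n$, $\Phi_0\leq1$.
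\begin{enumerate}[label=(\alph*)]
\item Run the BB option with $\eta_0=1$, $m\geq n$ and $\alpha\leq cn^{1/3}$. With probability at least $1-\exp(-cn^{1/3})$,
\[
 \eta_K=1\quad\text{and}\quad\Phi(\bar x_K)\geq c\qquad\text{for all }n\leq K\leq\exp(cn^{1/3}).
\]
\item For the constant step $\eta_k=1$ and every $K\geq n$, we have $\Xi\geq cn^{1/3}(V+K)$.
\end{enumerate}
\end{theorem}

Take $m=n$. On this instance, $\alpha=C_0\kappa_n$ gives an expected gap of $\mathrm{poly}(n)/K$ by Theorem \ref{thm:rate}. Part (a) shows that reducing $\alpha$ by a constant factor destroys every bound of this form. Letting $K\to\infty$ in part (b) shows that the factor $n^{1/3}$ in \eqref{sc} is optimal.

\section{The Hard Instance}\label{sec:hard}
Set
\[
 \nu:=\lfloor n^{1/3}\rfloor,\qquad\epsilon:=\nu^{-1},\qquad\rho:=\nu^{-2},\qquad\gamma:=n^{-2},\qquad\zeta:=\gamma/(2n).
\]
There are $n$ blocks of variables. Block $j$ contains a \emph{level} $u_j\in[0,1]$, a \emph{trigger} $a_j\in[0,\zeta]$, a \emph{gate} $b_j\in[0,\zeta]$, and \emph{marks} $z_{ij}\in[0,\gamma]$ for $i\neq j$. Let $h$ be the indicator of this box, and let $x_0=0$. Define the affine functions
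\begin{align*}
 \mathsf K_j&:=-u_j+\gamma(a_j-\zeta/2),\\
 \mathsf W_{ij}&:=\rho\big(u_j-1/2+\rho/(4n)\big)-\gamma z_{ij},\\
 \mathsf R_{ij}&:=-\epsilon u_j+\gamma(z_{ij}-\gamma)+\gamma(b_j-\zeta/2).
\end{align*}
Let $\smax(t_1,\dots,t_l):=\E\max_s(t_s+U_s)$, where the $U_s$ are independent and uniform on $[-\gamma\zeta/8,\gamma\zeta/8]$. The components are
\begin{equation}\label{instance}
 f_i:=\sum_{j=1}^n\big[4\rho u_j-\zeta a_j-(2\nu^2-1)\zeta b_j\big]
 +\smax(0,\mathsf K_i)+\sum_{j\neq i}\smax(0,\mathsf W_{ij},\mathsf R_{ij}).
\end{equation}

We label the arguments $0,\mathsf K,\mathsf W,\mathsf R$ as \emph{idle}, \emph{kick}, \emph{write} and \emph{read}. Gate $j$ is \emph{open} when $b_j=\zeta$.

\begin{lemma}[Dynamics]\label{lem:dyn}
Let $n$ be large and $\eta_k=1$. Near every iterate, each $\smax$ in \eqref{instance} equals one of its arguments. Hence each table entry stores one label per block, and initially all labels are idle. Let $N_j$ count the reads stored in block $j$. At every time $k\geq1$, with $i=i_k$, the following hold.
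\begin{enumerate}[label=(\alph*),nosep]
\item The new label in block $i$ is a kick exactly when $u_i=0$ and the stored label is idle.
\item The new label in block $j\neq i$ is a write exactly when $u_j\geq1/2$. It is a read exactly when $u_j=0$, the stored label is a write, and gate $j$ is open.
\item $N_j\leq\nu^2$. If $N_j<\nu^2$ and the preceding step made no read in block $j$, then gate $j$ is open.
\item After a kick, $u_j\geq1-5\rho$. After a read, $u_j\leq\epsilon$. Every other step lowers $u_j$ by at least $\rho$ or sets it to zero. If $i\neq j$, the decrease is at most $6\rho$, or at most $6\rho+\epsilon$ when a stored read is overwritten.
\end{enumerate}
\end{lemma}

A kick therefore raises a level for about $\nu^2$ steps, and the components drawn in that period store writes. When they are next drawn, the level is usually back at zero, and they read. Each read adds about $\epsilon$ to $\xi$ and about $\epsilon^2$ to $\delta$. One kick thus yields about $\nu$ in the numerator and $O(1)$ in the denominator. The level needs about $\nu$ steps to settle after each read, so $\nu^2$ reads take about $\nu^3\approx n$ steps. The next lemma supplies the count on which this description rests.

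\begin{lemma}[Reads in one pass]\label{lem:reads}
Let $n$ be large, $\eta_k=1$ and $\beta:=1/2000$. For every $k_0\geq0$, conditionally on $\mathcal F_{k_0}$, the steps $k_0,\dots,k_0+n-1$ make at least $\beta n\nu^2/30$ reads with probability at least $1-e^{-c\nu}$.
\end{lemma}

\section{Conclusion}
The mediant can replace a smoothness-based cap, provided that it is damped. In Euclidean geometry, with one refresh per pass, the required damping is of order $n^{1/3}$. This factor comes from the backward linearization errors, and function values allow the method to discard them.

\paragraph{Limitations and directions.}
The results concern single samples, monotone steps and a finite Bregman diameter; the last condition excludes the unshifted entropy kernel. The absolute constants are large. The lower bound needs $m\geq n$ and high dimension. We do not determine whether damping $\sqrt n$ is necessary for very asymmetric kernels. The theorems describe the secant rule, and we do not claim a better worst-case oracle complexity than that of AdaGrad-type methods.

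\begin{thebibliography}{99}\small
\bibitem{aujol} J.-F. Aujol, J. Bigot, C. Castera. Stochastic adaptive gradient descent without descent. arXiv:2509.14969, 2025.
\bibitem{bb} J. Barzilai, J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.} 8, 1988.
\bibitem{adalvr} B. Batardi\`ere, J. Kwon. Finite-sum optimization: adaptivity to smoothness and loopless variance reduction. arXiv:2307.12615, 2023.
\bibitem{bbt} H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{saga} A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NIPS}, 2014.
\bibitem{deh} R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. arXiv:2104.09813, 2021.
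\bibitem{adasvrg} B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, S. Lacoste-Julien. SVRG meets AdaGrad: painless variance reduction. arXiv:2102.09645, 2021.
\bibitem{jilan} Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.
\bibitem{jin} C. Jin, S. Xu, B. Xie, K. Zhou, F. Jia, J. Cheng, T. Zeng. Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai--Borwein step size. arXiv:2608.12009, 2026.
\bibitem{tunefree} B. Li, L. Wang, G. B. Giannakis. Almost tune-free variance reduction. \emph{ICML}, 2020.
\bibitem{lilan} T. Li, G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082, 2023.
\bibitem{adavrag} Z. Liu, T. D. Nguyen, A. Ene, H. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. \emph{ICML}, 2022.
\bibitem{miso} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.} 25, 2015.
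\bibitem{mm} Y. Malitsky, K. Mishchenko. Adaptive gradient descent without descent. \emph{ICML}, 2020.
\bibitem{ssk} M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
\bibitem{sz} O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{tan} C. Tan, S. Ma, Y.-H. Dai, Y. Qian. Barzilai--Borwein step size for stochastic gradient descent. \emph{NIPS}, 2016.
\bibitem{xie} B. Xie, C. Jin, K. Zhou, J. Cheng, W. Meng. An adaptive incremental gradient method with support for non-Euclidean norms. arXiv:2205.02273, 2022.
\end{thebibliography}

\appendix
\section{Proofs and Supplementary Details}\label{app}
Three devices below have earlier sources. Past iterates serve as comparison points in the last-iterate analysis of Shamir and Zhang \cite{sz}. Averages of stored lower models are used in MISO \cite{miso}. Small auxiliary coordinates record the sample in lower bounds on generalization such as \cite{ssk}.

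\subsection{Auxiliary inequalities}
Assume the hypotheses of Theorem \ref{thm:secant}. Up to time $K$ there are finitely many sample paths, so all expectations are finite. Put $p:=1/n$ and $q:=1-p$, and set $x_t:=x_0$ and $\eta_t:=\eta_0$ for $t<0$. Define
\begin{align*}
 e_k^0&:=\ip{g_k}{x_k-x_{k+1}}+h(x_k)-h(x_{k+1})-D_\psi(x_{k+1},x_k)/\eta_k,\\
 e_k&:=e_k^0+\Omega\,|\eta_{k+1}^{-1}-\eta_k^{-1}|,\qquad d_k(v):=D_\psi(v,x_k)/\eta_k,
\end{align*}
with $e_t:=0$ for $t<0$. By \eqref{update}, $e_k^0\geq0$. Let
\[
 U:=\E\sum_{k<K}e_k,\qquad H:=U+\Omega/\eta_0+n\Phi_0 .
\]

Optimality in \eqref{update} gives the standard three-point inequality: for $v\in X$,
\[
 \eta_k\big[\ip{g_k}{x_{k+1}-v}+h(x_{k+1})-h(v)\big]\leq D_\psi(v,x_k)-D_\psi(v,x_{k+1})-D_\psi(x_{k+1},x_k).
\]
Hence, on every sample path and for every $v\in X$,
\begin{equation}\label{path}
 \ip{g_k}{x_k-v}+h(x_k)-h(v)\leq e_k+d_k(v)-d_{k+1}(v).
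\end{equation}
Taking $v=x_k$ shows that $d_{k+1}(x_k)\leq e_k$. If $v$ is $\mathcal F_k$-measurable, unbiasedness gives
\begin{equation}\label{cond}
 \Phi_k-\Phi(v)+D_f(v,x_k)\leq\E_k\big[e_k+d_k(v)-d_{k+1}(v)\big].
\end{equation}
Taking $v=x^*$ and summing yields
\begin{equation}\label{gaps}
 \E\sum_{k<K}\Phi_k\leq H.
\end{equation}

For a lag $j\geq0$, define the deterministic numbers
\[
 S_j:=\E\sum_{k=0}^{K}d_k(x_{k-j}),\qquad B_j:=\E\sum_{k<K}D_f(x_{k-j},x_k).
\]
Sum \eqref{cond} with $v=x_{k-j}$. Since $d_0(x_0)=0$ and $\sum_{k<K}(\Phi_{k-j}-\Phi_k)\leq j\Phi_0$, we obtain
\begin{equation}\label{lag}
 B_j+S_{j+1}-S_j\leq U+j\Phi_0\leq(1+j/n)H.
\end{equation}
As $S_0=0$ and $B_j\geq0$, it follows that
\begin{equation}\label{lagsum}
 S_j\leq\Big(j+\frac{j(j-1)}{2n}\Big)H.
\end{equation}

\begin{lemma}[Table distances]\label{lem:table}
We have $\E\sum_{k<K}\|s_k\|^2/\eta_k\leq14nH$. Consequently $\Xi\leq\sqrt{14nVH}$.
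\end{lemma}
\begin{proof}
Let $T_k:=\sum_id_k(\phi_i^k)$ and $Z_k:=\sum_i\Phi(\phi_i^k)$. The table update gives
\[
 \sum_id_{k+1}(\phi_i^k)=T_{k+1}+d_{k+1}(\phi_{i_k}^k)-d_{k+1}(x_k),\qquad
 n\Phi_k-Z_k=n\,\E_k[Z_{k+1}-Z_k].
\]
Sum \eqref{cond} over $v=\phi_1^k,\dots,\phi_n^k$ and over $k<K$. Using $T_0=0$ and $Z_0=n\Phi_0$, we get
\[
 \E\sum_{k<K}d_{k+1}(\phi_{i_k}^k)\leq(n+1)U+n^2\Phi_0.
\]
Since $\|s_k\|^2\leq2\Omega$, the triangle inequality through $x_{k+1}$ and strong convexity give
\[
 \frac{\|s_k\|^2}{\eta_k}\leq\frac{\|s_k\|^2}{\eta_{k+1}}+2e_k
 \leq4d_{k+1}(\phi_{i_k}^k)+4d_{k+1}(x_k)+2e_k .
\]
The expected sum is at most $(4n+10)U+4n^2\Phi_0\leq14nH$. The bound on $\Xi$ is Cauchy--Schwarz.
\end{proof}

Let $\ell_k(x):=p\sum_i[f_i(\phi_i^k)+\ip{\nabla f_i(\phi_i^k)}{x-\phi_i^k}]$. This affine function has slope $\mu_k$, and
\begin{equation}\label{model}
 \ell_{k+1}(x_k)=\ell_k(x_k)+pP_k,\qquad \E_kP_k=f(x_k)-\ell_k(x_k)\leq G\Delta.
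\end{equation}

\begin{lemma}[Bound on $H$]\label{lem:H}
We have $H\leq15V+6R$.
\end{lemma}
\begin{proof}
Write $g_k=qy_k+\mu_{k+1}$. Young's inequality and \eqref{model} give
\[
 e_k^0\leq\tfrac12\eta_k\|y_k\|_*^2+pP_k+(\ell_k+h)(x_k)-(\ell_{k+1}+h)(x_{k+1}).
\]
Here $(\ell_0+h)(x_0)=F(x_0)$ and $(\ell_K+h)(x_K)\geq F(x^*)-G\Delta$. Therefore
\[
 \E\sum_{k<K}e_k^0\leq V/2+p\,\Xi+\Phi_0+G\Delta.
\]
By monotonicity, $\sum_{k<K}|\eta_{k+1}^{-1}-\eta_k^{-1}|\leq\max\{\eta_0^{-1},\eta_K^{-1}\}$. Also $G\Delta\leq\eta_0G^2/2+\Omega/\eta_0$. Thus $H\leq V/2+p\,\Xi+3R$. Lemma \ref{lem:table} gives $p\,\Xi\leq H/2+7V$, which proves the claim.
\end{proof}

\begin{lemma}[Forward errors]\label{lem:P}
If $\chi<\infty$, then $\E\sum_{k<K}P_k\leq(2\chi+3)H+nG\Delta$.
\end{lemma}
\begin{proof}
Define a second affine model by $\hat\ell_0:=\ell_0$ and
\[
 \hat\ell_{k+1}(x):=q\,\hat\ell_k(x)+p\big[f(x_k)+\ip{g_k}{x-x_k}\big].
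\]
Since $\mu_{k+1}=q\mu_k+pg_k$, the model $\hat\ell_k$ also has slope $\mu_k$. So $\theta_k:=\ell_k-\hat\ell_k$ does not depend on $x$. Evaluating at $x_k$ and using \eqref{model} gives
$\theta_{k+1}=q\theta_k+p(P_k-\E_kP_k)$. Hence $\E\theta_k=0$, and $\E P_k=\E[f(x_k)-\hat\ell_k(x_k)]$. Expanding the recursion yields
\begin{equation}\label{identity}
 \E P_k=q^k\,\E D_f(x_k,x_0)+\sum_{t=0}^{k-1}pq^{k-1-t}\,\E\big[f(x_k)-f(x_t)+\ip{g_t}{x_t-x_k}\big].
\end{equation}
The first terms sum over $k$ to at most $nG\Delta$.

Because \eqref{path} holds pathwise, we may apply it at time $t$ with the later point $v=x_k$. The bracket in \eqref{identity} is then at most
\[
 \Phi_k+e_t+d_t(x_k)-d_{t+1}(x_k).
\]
After summation, $\Phi_k$ contributes at most $H$ by \eqref{gaps}, and $e_t$ contributes at most $U$. Since $d_t=d_0$ for $t<0$ and $d_k(x_k)=0$, summation by parts gives
\[
 \sum_{t=0}^{k-1}pq^{k-1-t}\big[d_t(x_k)-d_{t+1}(x_k)\big]=\sum_{j\geq1}p^2q^{j-1}d_{k-j}(x_k).
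\]
Replacing $\eta_{k-j}$ by $\eta_k$ and then exchanging the arguments of $D_\psi$ shows that
\[
 d_{k-j}(x_k)\leq\chi\,d_k(x_{k-j})+\sum_{t=k-j}^{k-1}e_t .
\]
The remaining contribution is therefore at most $\sum_{j\geq1}p^2q^{j-1}(\chi S_j+jU)$. We have $\sum_jp^2q^{j-1}j=1$ and $\sum_jp^2q^{j-1}j(j-1)/2=q/p\leq n$. By \eqref{lagsum}, this contribution is at most $(2\chi+1)H$.
\end{proof}

\begin{lemma}[Backward errors]\label{lem:Q}
With $N:=\lceil n^{1/3}\rceil$,
\[
 \E\sum_{k<K}Q_k\leq(1+\ln n+4N)H+32N\sqrt{(V+R)H}.
\]
\end{lemma}
\begin{proof}
\emph{First visits.} Let $\sigma$ be the number of draws needed to see every index, so $\E\sigma\leq n(1+\ln n)$. If $i_k$ is drawn for the first time, then $k<\sigma$ and $Q_k=D_{f_{i_k}}(x_0,x_k)$. The event $\{k<\sigma\}$ lies in $\mathcal F_k$. Multiply \eqref{cond}, with $v=x_0$, by its indicator and sum. First visits then contribute at most
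\[
 \E\sum_{k<\min\{\sigma,K\}}D_f(x_0,x_k)\leq U+\Phi_0\,\E\sigma\leq(1+\ln n)H.
\]

\emph{Choice of lags.} Starting at $0$, lay out consecutive integer intervals $I_1,\dots,I_N$ with lengths
\[
 w_r:=\Big\lceil\frac{2n}{N+1-r}\Big\rceil\leq\min\Big\{2n,\frac{3n}{N+1-r}\Big\}.
\]
Let $j_r$ minimize $B_j$ over $I_r$. We take $j_1=0$, which is allowed because $B_0=0$. These lags are deterministic.

Multiply \eqref{lag} by $1/w_r$ for $j\in I_r$, and sum over $j$ and $r$. The weights are nonincreasing in $j$ and $S_0=0$, so the differences $S_{j+1}-S_j$ have a nonnegative weighted sum. Hence
\begin{equation}\label{anchors}
 \sum_{r=1}^NB_{j_r}\leq H\sum_{r=1}^N\Big(1+\frac{w_1+\dots+w_r}n\Big)
 =H\Big(N+\sum_{r=1}^N\frac{(N+1-r)w_r}{n}\Big)\leq4NH.
\end{equation}
Moreover, $j_r\geq w_1+\dots+w_{r-1}\geq2n\ln\frac{N+1}{N+2-r}$, so
\begin{equation}\label{survive}
 q^{j_r}\leq(N+2-r)^2/N^2 .
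\end{equation}

\emph{Repeat visits.} Write $\sum'$ for a sum over the times $k<K$ at which $i_k$ has been drawn before. For such $k$, let $\tau_k$ be the time of its latest earlier draw. Let $\lambda_k$ be the largest $j_r$ with $j_r\leq k-\tau_k$, and put $v_k:=x_{k-\lambda_k}$. With $i=i_k$, the three-point identity for $f_i$ gives
\begin{align*}
 Q_k&=D_{f_i}(v_k,x_k)-D_{f_i}(v_k,x_{\tau_k})+\ip{y_k}{v_k-x_{\tau_k}}\\
 &\leq\sum_{r=1}^ND_{f_i}(x_{k-j_r},x_k)+\|y_k\|_*\|v_k-x_{\tau_k}\|.
\end{align*}
The first term is nonnegative and is defined for every $k$. Its points are $\mathcal F_k$-measurable, so its expected sum over all $k<K$ is $\sum_rB_{j_r}$. This is bounded by \eqref{anchors}. The expected sum of the second term is at most $\sqrt{V'Y}$, where
\[
 V':=\E{\sum}'\eta_{k-\lambda_k}\|y_k\|_*^2,\qquad
 Y:=\E{\sum}'\frac{\|v_k-x_{\tau_k}\|^2}{\eta_{k-\lambda_k}}.
\]
For nondecreasing steps, $V'\leq V$. For nonincreasing steps, $\eta_{k-\lambda_k}\leq\eta_{\tau_k}$, and $\sum'(\eta_{\tau_k}-\eta_k)\leq n\eta_0$ by telescoping along the visits of each index. In both cases $V'\leq V+R$.

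\emph{Bound on $Y$.} Let $Y_r$ be the part of $Y$ with $\lambda_k=j_r$, and put $t=k-j_r$. A nonzero term has $\tau_k<t$. Its index is then absent at times $t,\dots,k-1$ and is drawn at time $k$. For an index determined by $\mathcal F_t$, this event has conditional probability $pq^{j_r}$.

If $r<N$, we also have $l:=t-\tau_k<j_{r+1}-j_r\leq2w_{r+1}\leq4n$, and $S_l\leq3lH$ by \eqref{lagsum}. Sum over $t$ and $l$, using the index $i_{t-l}$. This gives
\[
 Y_r\leq2pq^{j_r}\sum_{l<2w_{r+1}}S_l\leq12pq^{j_r}w_{r+1}^2H
 \leq\frac{108\,nH}{N^2}\Big(\frac{N+2-r}{N-r}\Big)^2\leq\frac{972\,nH}{N^2}.
\]
For $r=N$, sum instead over the table entries at time $t$. By Lemma \ref{lem:table} and \eqref{survive},
\[
 Y_N\leq q^{j_N}\,\E\sum_{t<K}p\sum_i\frac{\|x_t-\phi_i^t\|^2}{\eta_t}
 =q^{j_N}\,\E\sum_{t<K}\frac{\|s_t\|^2}{\eta_t}\leq\frac{56\,nH}{N^2}.
\]
Thus $Y\leq972\,nH/N\leq(32N)^2H$, and the lemma follows.
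\end{proof}

\subsection{Proof of Theorem \ref{thm:secant}}
Insert Lemma \ref{lem:H} in \eqref{gaps} and in Lemma \ref{lem:P} to obtain \eqref{sa} and \eqref{sb}. By \eqref{split}, Lemmas \ref{lem:H}--\ref{lem:Q} give \eqref{sc} with the factor $n^{1/3}+\chi$. Lemmas \ref{lem:table} and \ref{lem:H} give it with the factor $\sqrt n$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}
Consider the BB option. On a complete window $[k-m,k)$ the step is $\eta_{k-1}$, and
\[
 \eta_{k-1}\delta_k=\eta_k\delta_k+(\eta_{k-1}-\eta_k)\delta_k\leq\xi_k/\alpha+(\eta_{k-1}-\eta_k)mG^2.
\]
A final incomplete window contributes at most $\eta_KmG^2$. Summation gives $V\leq\Xi/\alpha+m\eta_0G^2$. Let $C_0$ be twice the larger of the constants in \eqref{sb} and \eqref{sc}. Then
\[
 V\leq\tfrac12(V+R)+nG\Delta/\alpha+m\eta_0G^2 .
\]
Solving for $V$ and using \eqref{sa} and Jensen's inequality proves \eqref{rate}. For the one-sided option, use $\E\sum P_k$ and \eqref{sb} in place of $\Xi$ and \eqref{sc}.

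Under the self-bounding condition, $\|y_t\|_*^2\leq2MP_t\leq2M\ip{y_t}{s_t}$. Every candidate is then at least $1/(2\alpha M)$. So $\sum_{k\geq0}\E\Phi_k<\infty$, which gives both kinds of convergence.\qed

\subsection{Proof of Lemma \ref{lem:dyn}}
We prove by induction that
\[
 u_j\in(\rho/n)\mathbb Z,\qquad a_j,b_j\in\{0,\zeta\},\qquad
 \begin{cases}z_{ij}=\gamma&\text{if entry $i$ stores a write in block $j$},\\
 z_{ij}=0&\text{if it stores a read},\\
 z_{ij}\leq\gamma-2\zeta&\text{if it stores idle}.\end{cases}
\]
At such a point, and for large $n$, each of $\mathsf K_j,\mathsf W_{ij},\mathsf R_{ij}$ has absolute value at least $\gamma\zeta/2$. Here we use $\rho^2/(4n)\geq2\gamma^2$ and $\epsilon\rho/n\geq\gamma\zeta$. Their signs are given by
\begin{gather*}
 \mathsf K_j>0\iff(u_j,a_j)=(0,\zeta),\qquad \mathsf W_{ij}>0\iff u_j\geq1/2,\\
 \mathsf R_{ij}>0\iff(u_j,z_{ij},b_j)=(0,\gamma,\zeta).
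\end{gather*}
So one argument of each $\smax$ exceeds the others by at least $\gamma\zeta/2$, and $\smax$ equals that argument nearby. At $x_0=0$ all labels are idle and the invariant holds.

A step subtracts $g_k$ and clips each coordinate to its interval. Below, a prime denotes a table quantity after the step. Entries that are not drawn do not change.

\emph{Marks.} The stored slope $s$ in $z_{ij}$ is $-\gamma$, $0$ or $\gamma$ for write, idle or read. The corresponding coordinate of $g_k$ is $s'-(1-1/n)s$. If the label is unchanged, so is the mark. A change to write sets the mark to $\gamma$, and a change to read sets it to $0$. A change from write to idle sets it to $2\zeta$, and one from read to idle sets it to $\gamma-2\zeta$. This preserves the invariant and gives (b).

\emph{Triggers.} Let $A\in\{0,1\}$ indicate a stored kick in block $j$. The $a_j$-coordinate of $g_k$ is $\gamma(A'-A)+\zeta(2A-1)$. It is at least $\zeta$ if $A'=1$ and at most $-\zeta$ if $A'=0$. The new trigger is therefore $\zeta(1-A')$, which gives (a).

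\emph{Gates.} The $b_j$-coordinate of $g_k$ is
\[
 \gamma(N_j'-N_j)+\zeta(2N_j-2\nu^2+1).
\]
The second term has absolute value between $\zeta$ and $\gamma-\zeta$. So the new gate is $\zeta$ if $N_j'<N_j$ or $N_j'=N_j<\nu^2$, and is $0$ otherwise. A read requires an open gate. By induction, $N_j\leq\nu^2$ always, and $N_j<\nu^2$ whenever the gate is open. This gives (c).

\emph{Levels.} The slopes in $u_j$ of idle, kick, write and read are $0,-1,\rho,-\epsilon$. All are integer multiples of $\rho$, as are the endpoints $0$ and $1$, so the lattice is preserved. The $u_j$-coordinate of $\mu_k$ lies in
\[
 [\,4\rho-(\epsilon\nu^2+1)/n,\ 5\rho\,]\subset[2\rho,5\rho].
\]
The $u_j$-coordinate of $y_k$ is $-1$ at a kick, $-\epsilon-\rho$ at a read, and at least $-\rho$ otherwise. For $i\neq j$ it is at most $\rho$, or at most $\rho+\epsilon$ when a read is overwritten. This gives (d).\qed

\subsection{Proof of Lemma \ref{lem:reads}}
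Call the given $n$ steps the pass, and their first $\lfloor n/2\rfloor$ steps its first half. Put $L:=\lfloor\nu^2/40\rfloor$. We use three notions.
\begin{itemize}[nosep]
\item Block $j$ is \emph{productive} if it has at least $\beta\nu^2$ reads during the pass.
\item Time $t$ is \emph{ready} for $j$ if $u_j=0$, gate $j$ is open, and at least $L/4$ entries store a write in block $j$.
\item The set $O_t$ consists of the blocks $j$ that have $u_j>0$ at time $t$, and that have had at most two kicks and fewer than $\beta\nu^2$ reads in $[k_0,t)$.
\end{itemize}
Readiness at time $t$ and the set $O_t$ are $\mathcal F_t$-measurable. By Lemma \ref{lem:dyn}(d), a level returns to zero within $\nu^2$ steps from any value, and within $\nu$ steps after a read. Only a kick or a read moves it off zero. Thus, for each $j$,
\begin{equation}\label{busy}
 \#\{t\text{ in the pass}:j\in O_t\}\leq3\nu^2+\beta\nu^3\leq2\beta n .
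\end{equation}

The following six statements hold together with conditional probability at least $1-e^{-c\nu}$. For the Chernoff bounds, we compare trials whose conditional success probabilities are bounded on one side with a binomial variable. All union bounds have $O(n^2)$ terms.

\begin{enumerate}[label=(E\arabic*)]
\item \emph{Let $J$ be the set of indices drawn exactly twice in the pass, both times in the first half and more than $L$ steps apart. Then $|J|\geq n/25$.}

Since $L=o(n)$, an index lies in $J$ with probability $(1+o(1))/(8e)$, and $1/(8e)>1/25$. Changing one draw changes $|J|$ by at most $2$. Apply McDiarmid's inequality.

\item \emph{For each $k$ in the first half, at least $L/4$ of the times $t\in(k,k+L]$ are the last occurrence of $i_t$ in the pass.}

By McDiarmid's inequality, at most $2n/3$ distinct indices occur in the pass, except with probability $e^{-cn}$. Reveal the draws in reverse order. While at most $2n/3$ indices have appeared, the next one is new with probability at least $1/3$. Apply the Chernoff bound.

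\item \emph{For each $j$ and each $k$ in the first half, at most $\nu/4$ reads in block $j$ are overwritten during $(k,k+L]$.}

Each step overwrites one with conditional probability $N_j/n\leq1/\nu$, and $L/\nu\leq\nu/40$. Apply the Chernoff bound.

\item \emph{For each $j$, at most $0.9\nu^2$ of the reads stored in block $j$ at time $k_0$ survive the first half.}

While more than $0.9\nu^2$ survive, a step removes one with probability at least $0.9\nu^2/n$. The comparison binomial has mean at least $0.4\nu^2$, and $\lceil0.1\nu^2\rceil$ removals suffice.

\item \emph{Every block with at least $n/4$ ready times in the pass is productive.}

At a ready time, a read has conditional probability at least $L/(4n)$. Apply the Chernoff bound to the first $\lceil n/4\rceil$ ready times, adding independent trials if there are fewer. The comparison mean is at least $L/16\geq2\beta\nu^2$.

\item \emph{There are at most $3\beta n$ times $t$ in the pass with $i_t\in O_t$.}

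By \eqref{busy}, the conditional probabilities $|O_t|/n$ sum to at most $2\beta n$. Apply Azuma's inequality.
\end{enumerate}

Assume (E1)--(E6). At least $n/25-3\beta n\geq n/30$ indices $j\in J$ satisfy $j\notin O_t$ at both of their draws. It suffices to show that each such block is productive.

Suppose one is not. It has at most two kicks in the pass, so throughout the pass $j\in O_t$ exactly when $u_j>0$. In particular, $u_j=0$ at both draws of $j$. If the first draw is not a kick, it stores idle, and then the second is a kick. Let $k$ be the time of a kick. Index $j$ is not drawn during $(k,k+L]$. By (E3) and Lemma \ref{lem:dyn}(d), at all these times
\[
 u_j\geq1-5\rho-6\rho L-\epsilon\nu/4\geq1/2 .
\]
Every index drawn in $(k,k+L]$ therefore writes in block $j$. By (E2), at least $L/4$ of these writes remain stored until the pass ends.

By (E4), $N_j\leq(0.9+\beta)\nu^2<\nu^2$ throughout the second half. The gate is then closed only directly after a read, hence at most $\beta\nu^2$ times. By \eqref{busy}, the level is positive at most $2\beta n$ times. So at least
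\[
 n/2-L-1-\beta\nu^2-2\beta n\geq n/4
\]
times are ready for $j$. This contradicts (E5).\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Parameters.} The function $\smax$ is convex and dominates the maximum. It is the average of a Lipschitz function over a cube of side $\gamma\zeta/4$ in dimension at most three, so its gradient is $O(1/(\gamma\zeta))=O(n^5)$-Lipschitz. The nonlinear terms of $f_i$ involve disjoint blocks and have bounded coefficients, so $\nabla f_i$ is also $O(n^5)$-Lipschitz. For large $n$, we have $\Omega\leq n$ and
\[
 G^2\leq1+\gamma^2+n\big[(\epsilon+\rho)^2+5\gamma^2\big]\leq n.
\]
Moreover, $F(x^*)\leq F(0)=0$, and on the box
\begin{equation}\label{gaplower}
 F(x)\geq4\rho\sum_ju_j-2n\nu^2\zeta^2\geq4\rho\sum_ju_j-n^{-4}.
\end{equation}
In particular $\Phi_0\leq n^{-4}$.

\emph{Window sums.} Consider the run with $\eta_k=1$, and an interval of $l\geq n$ steps containing $r$ reads. Each $f_i$ is a sum of convex functions of single blocks, so each block contributes a nonnegative amount to $\ip{y_k}{s_k}$.

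At a read, the coordinates of $y_k$ in $(u_j,z_{ij},b_j)$ are $(-\epsilon-\rho,\,2\gamma,\,\gamma)$. The level has fallen by at least $1/2$ since the stored write, and the mark and the gate are now at their upper bounds. The block therefore contributes at least $\epsilon/2$.

Next, let $o_k$ count the reads made or overwritten at step $k$. For large $n$,
\[
 \|y_k\|^2\leq1+\gamma^2+n(2\rho^2+5\gamma^2)+2\epsilon^2o_k\leq2+2\epsilon^2o_k .
\]
At most $n\nu^2$ reads are stored when the interval begins, so $\sum o_k\leq2r+n\nu^2$. Over the interval we obtain
\begin{equation}\label{window}
 \sum\ip{y_k}{s_k}\geq\frac r{2\nu},\qquad\sum\|y_k\|^2\leq4l+\frac{4r}{\nu^2}.
\end{equation}

\emph{Part (a).} Let $c_1:=\beta/60$ and $K^*:=\exp(cn^{1/3})$, with $c$ small enough. By Lemma \ref{lem:reads} and a union bound, with probability at least $1-\exp(-cn^{1/3})$ every pass starting before $K^*$ has at least $2c_1n\nu^2$ reads. On this event, every interval of length $l\geq n$ inside $[0,K^*)$ has $r\geq c_1l\nu^2$. By \eqref{window}, its mediant is at least $\nu/(8+8/c_1)$. This exceeds $\alpha$ when $c$ is small. By induction over the windows, Algorithm \ref{alg} keeps the step $1$ and coincides with this run until time $K^*$.

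Now let $n\leq K\leq K^*$. Each read before time $K$ replaces its own earlier write, and that write was made at a time when the level of its block was at least $1/2$. Distinct reads give distinct pairs of time and block. The levels of $x_0,\dots,x_{K-1}$ therefore sum to at least $c_1K\nu^2/2$. By \eqref{gaplower},
\[
 \Phi(\bar x_K)\geq F(\bar x_K)\geq2c_1-n^{-4}\geq c .
\]

\emph{Part (b).} Let $r$ count the reads before time $K\geq n$. Applying Lemma \ref{lem:reads} to $\lfloor K/n\rfloor$ disjoint passes gives $\E r\geq c_1K\nu^2/2$. By \eqref{window}, $V+K\leq C\,\E r/\nu^2$ and $\Xi\geq\E r/(2\nu)$. Hence $\Xi\geq cn^{1/3}(V+K)$.\qed

\end{document}
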